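# Sharp Estimation of Generalized Distribution Functions under Non-interactive Local Differential Privacy: A Connection with Hilbert Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A Cumulative Distribution Function (CDF) records the probabilities of all translates of a half-line. We replace the half-line by an arbitrary convex body or proper convex cone in $\mathbb R^d$. This covers norm balls and the multivariate CDF of every order defined by such a cone. For non-interactive Local Differential Privacy (LDP) with $\epsilon\le1$, bounded data and fixed $d$, we prove that the number of users needed for a small error $\alpha$ has exact order
$$V(\alpha)^2\log(1/\alpha)/(\epsilon\alpha)^2 .$$
For a body, $V(\alpha)$ is the volume of a ball of radius $\frac12\log(1/\alpha)$ in its Hilbert geometry. For a cone it is an explicit analogous integral. The result holds for Lévy error over all distributions, and for uniform error over a Lipschitz class with a large enough constant. The convex set needs no regularity. One randomized comparison per user attains the bound and gives a finite-sample guarantee. For polytopes, smooth positively curved bodies and halfspaces, we show that interaction cannot improve the order. For other sets we prove a weaker interactive lower bound.

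## 1. Introduction

LDP allows a population to be studied without anyone handing over a raw record. The CDF is a natural target, because one estimate answers every threshold question, including those posed after collection has ended. Liu, Hu and Kong (2024) estimate it by asking each user one randomized question: is $X\le T$? They recognize the answers as current status data and obtain a tuning-free estimator with uniform error $\mathcal O_p(n^{-1/3}\log n)$. They leave multivariate data as an open problem.

In several dimensions, "$X\le T$" has many meanings. Vectors can be compared coordinatewise, and covariance matrices or diffusion tensors in the Loewner order. Every proper convex cone defines such an order (Belloni and Winkler, 2011). One may also ask whether $X$ lies in a given norm ball around $T$. Up to a reflection, the target is always
$$F(t)=P(X\in t+K)$$
for a convex set $K$.

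Without privacy, about $\alpha^{-2}$ observations give Lévy error $\alpha$, whatever $K$ is. Under LDP the shape matters. Up to logarithms, hierarchical histograms use $\alpha^{-2}$ users for boxes. For a general set they use $\alpha^{-d-1}$, because its boundary meets about $\alpha^{1-d}$ cells. This leaves open which feature of $K$ sets the price of privacy.

We answer this for non-interactive protocols, for every $K$ and up to constants. The price is the squared volume of a large ball in the Hilbert geometry of $K$. In particular, the minimax exponent for a body is $1/(2+h)$, where $h$ is its volume entropy, whenever that entropy exists. The optimal protocol can beat histograms by a polynomial factor. For $3\times3$ matrices in the Loewner order, the sample complexity is $\epsilon^{-2}\alpha^{-4}\log^3(1/\alpha)$, where the histogram bound has $\alpha^{-7}$.

### 1.1. Related work

On the line, hierarchical methods improve the cube-root rate to a nearly parametric one (Cormode et al., 2019; Afzali et al., 2026). Liu, Chang and Hu (2026) find the sharp integrated squared risk for smooth univariate densities, with interaction allowed. Aamand et al. (2025) study single quantiles. Range counting with a boundary margin has been studied under central privacy by Huang and Yi (2021).

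The closest general result is by Edmonds, Nikolov and Ullman (2020). They characterize the non-interactive complexity of a finite workload by an approximate factorization norm, up to logarithmic factors, and apply this to thresholds, parities and marginals. Our protocol is a factorization mechanism, implemented with random Fourier features (Rahimi and Recht, 2007). The new ingredients are an optimal factorization for every convex set, a matching family of hard distributions, and a lower bound that loses no logarithm. The divergence estimates follow the approach of Duchi et al. (2018).

The geometric tools are classical. Macbeath regions (Macbeath, 1952) appear in lower bounds for range searching (Brönnimann et al., 1993). Abdelkader and Mount (2018) use them as nets for the Hilbert metric, and Bampouras and Perfekt (2026) use them in Fourier analysis on convex domains. Our partition of unity is the usual one for a slowly varying metric (Hörmander, 1983, §1.4).

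### 1.2. Outline

Section 2 reviews privacy and the geometry. Section 3 gives the protocol, Section 4 states the theorems, and Section 5 evaluates them in examples. The general proofs are in the Appendix.

### 1.3. Notations

$B$ is the closed Euclidean unit ball, $B(z,\rho)=z+\rho B$, and $|A|$ is the volume of $A$. The Fourier transform is $\mathcal Ff(\xi)=\int f(x)e^{-i\langle\xi,x\rangle}dx$. Unless stated otherwise, the positive constants $c,C$ and those in $\asymp$ depend only on the parameters $d,R,\rho$ introduced below. "Small" means below such a constant. Throughout, $0<\epsilon\le1$.

## 2. Preliminaries

### 2.1. Local Differential Privacy

**Definition 2.1.** A protocol is *non-interactive $\epsilon$-LDP* if, given a public seed independent of the data, the users independently send reports $Z_i$ with densities $q_i(Z_i,x_i)$ satisfying $q_i(\cdot,x)\le e^\epsilon q_i(\cdot,x')$ for all $x,x'$. It is *interactive $\epsilon$-LDP* if the whole transcript $Z$ has density $\prod_iq_i(Z,x_i)$, with the same bound on each factor.

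The second class contains the first. It also contains discrete blackboard protocols that revisit users under a total budget $\epsilon$, as one sees by grouping the message probabilities by speaker. Any randomness of the estimator is counted as part of the transcript.

### 2.2. Macbeath regions and Hilbert geometry

Let $K$ be compact and convex with $B\subset K\subset RB$. By John's theorem, every convex body has an affine image of this form with $R=d$. For $x$ in the interior of $K$, define
$$\delta(x)=1-\inf\{s>0:x\in sK\},\qquad M(x)=(K-x)\cap(x-K).$$
Thus $\delta$ is a concave depth function, and $x+M(x)$ is the Macbeath region at $x$. We have $\delta(x)B\subset M(x)\subset RB$. Fix $z\in\partial K$ and put
$$V(\alpha;\rho)=\int_{(1-\alpha)K\cap B(z,\rho)}\frac{dx}{|M(x)|}.\tag{1}$$
When $\rho\ge2R$ the ball contains $K$, and we write $V(\alpha)$.

The unit ball of the Hilbert metric at $x$ lies between $M(x)$ and $2M(x)$. The boundary of $(1-\alpha)K$ is at Hilbert distance $\frac12\log(1/\alpha)+O(1)$ from the origin. By Lemma A.1, $V(\alpha)$ is therefore comparable to the Busemann volume of the Hilbert ball of radius $\frac12\log(1/\alpha)$. The *volume entropy* is
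$$h=\lim_{\alpha\to0}\frac{2\log V(\alpha)}{\log(1/\alpha)},$$
when the limit exists. Tholozan (2017) proved that $h\le d-1$.

## 3. Methodology

### 3.1. Problem formulation

Fix $\rho>0$. Users hold independent draws from a law $P$ on $\mathcal X=B(z,3\rho)$. We estimate $F(t)=P(t+K)$ for all $t\in\mathcal T=B(0,\rho)$. We call the problem *global* when $\rho\ge2R$. Smaller windows let us treat unbounded sets by truncation.

An estimate has *Lévy error* at most $\alpha$ if
$$P\big(t+(1-\alpha)K\big)-\alpha\le\widehat F(t)\le P\big(t+(1+\alpha)K\big)+\alpha\quad\text{for all }t\in\mathcal T.\tag{2}$$
Its *uniform error* is $\sup_{\mathcal T}|\widehat F-F|$. We use two classes of laws:

- $\mathcal P_L$: laws for which $s\mapsto P(t+sK)$ is $L$-Lipschitz on $[1/2,3/2]$ for every $t\in\mathcal T$.
- $\mathcal D$: laws with density between $\frac1{2|\mathcal X|}$ and $\frac3{2|\mathcal X|}$.

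We have $\mathcal D\subset\mathcal P_L$ for large $L$. On $\mathcal P_L$, (2) with $\alpha\le1/2$ implies uniform error at most $(1+L)\alpha$.

A *sample complexity* is the least $n$ for which some protocol reaches error $\alpha$ with probability at least $2/3$ for every law in the class.

### 3.2. The LDP data collection

The questions are generated from a smooth substitute for $\mathbf 1_K$.

**Lemma 3.1.** For small $\alpha$ there is a smooth $g$ with $0\le g\le\mathbf 1_K$ and $g=1$ on $(1-\alpha/2)K\cap B(z,4\rho)$, such that $G=(2\pi)^{-d}\mathcal Fg$ satisfies
$$\Lambda:=\|G\|_1\le CV(\alpha/4;9\rho/2).$$

For user $i$, the curator independently draws $\xi_i$ with density $|G|/\Lambda$, $\varphi_i$ uniform on $[0,2\pi]$, and $T_i$ uniform on $[-1,1]$. The question is:

> Is $\cos(\langle\xi_i,X_i\rangle+\varphi_i)\le T_i$?

The report $\Delta_i\in\{0,1\}$ is truthful with probability $r=\tanh(\epsilon/2)$ and is a fair coin otherwise. This is the randomizer of Liu, Hu and Kong, applied to a random periodic score. It is $\epsilon$-LDP.

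### 3.3. The estimator

Let $\mathcal T_\alpha$ be a maximal $\alpha/2$-separated subset of $\mathcal T$. For $t\in\mathcal T_\alpha$, set
$$\widehat F(t)=\frac{2\Lambda}{nr}\sum_{i=1}^n(1-2\Delta_i)\cos\big(\langle\xi_i,t\rangle+\varphi_i-\arg G(\xi_i)\big).\tag{3}$$
For any other $t$, use the value at a nearest point of $\mathcal T_\alpha$.

## 4. Asymptotic properties

**Theorem 4.1.** Let $\alpha$ be small and $\beta\in(0,1)$. For every $P$ on $\mathcal X$, the estimator (3) satisfies (2) with probability at least $1-\beta$ whenever
$$n\ge\frac{8\Lambda^2}{r^2\alpha^2}\log\frac{2(1+4\rho/\alpha)^d}{\beta}.$$

The resolution $\alpha$ can thus be chosen from public quantities alone. Nothing is tuned to $P$. Our main theorem says that this protocol is optimal.

**Theorem 4.2.** For every $K$ and all small $\alpha$, the non-interactive sample complexity $n^*(\alpha)$ for Lévy error over all laws on $\mathcal X$ satisfies
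$$c\,\frac{V(\alpha;\rho)^2\log(1/\alpha)}{\epsilon^2\alpha^2}\le n^*(\alpha)\le C\,\frac{V(\alpha;5\rho)^2\log(1/\alpha)}{\epsilon^2\alpha^2}.$$
There is $L_0=L_0(d,R,\rho)$ such that, for each $L\ge L_0$, the same bounds hold for uniform error over $\mathcal P_L$. In that case the constants also depend on $L$.

The two sides match for all bodies and all proper cones.

**Corollary 4.3.** The following hold for non-interactive protocols and small $\alpha$, under either criterion of Theorem 4.2.

*(i) Bodies.* In the global problem,
$$n^*(\alpha)\asymp\frac{V(\alpha)^2\log(1/\alpha)}{\epsilon^2\alpha^2}.$$
If the volume entropy $h$ exists, then $\epsilon^2n^*(\alpha)=\alpha^{-2-h+o(1)}$.

*(ii) Orders.* Let $\mathcal C$ be a closed convex cone containing no line, with $e+B\subset\mathcal C$ for some $e$. Write $x\preceq t$ when $t-x\in\mathcal C$. Let $F(t)=P(X\preceq t)$, with $X\in3B$ and $t\in B$. Here (2) reads
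$$F(t-\alpha e)-\alpha\le\widehat F(t)\le F(t+\alpha e)+\alpha,$$
and $\mathcal P_L$ requires $F$ to be Lipschitz along $e$. With constants depending also on $\mathcal C$ and $e$,
$$n^*(\alpha)\asymp\frac{V_{\mathcal C}(\alpha)^2\log(1/\alpha)}{\epsilon^2\alpha^2},\qquad V_{\mathcal C}(\alpha)=\int_{x\succeq\alpha e,\ |x|\le1}\frac{dx}{|\{y:0\preceq y\preceq x\}|}.$$

The proof is organized by Macbeath regions. Each region supports a bump whose Fourier transform has bounded $L_1$ norm, so $\Lambda$ is at most a constant times the number of regions. Conversely, polarity assigns a frequency ellipsoid to each region, and these ellipsoids have bounded overlap. We place one oscillating function in each. Their contributions to $F$ add up, while the Fourier transform of their sum stays bounded. A private channel can therefore learn very little about a random translate of the sum.

**Theorem 4.4.** Let $n_{\rm int}(\alpha)$ be the interactive sample complexity for uniform error over $\mathcal D$, and let $\alpha$ be small.

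*(i)* For every $K$,
$$n_{\rm int}(\alpha)\ge c\,\frac{V(\alpha^{1/(d+1)};\rho)^2\log(1/\alpha)}{\epsilon^2\alpha^2}.$$

*(ii)* Suppose $d\ge2$ and $\partial K\cap B(z,6\rho)$ is $C^2$ with positive Gaussian curvature. Then, with constants depending on $K$,
$$n_{\rm int}(\alpha)\asymp\epsilon^{-2}\alpha^{-d-1}\log(1/\alpha).$$

These lower bounds transfer to $\mathcal P_L$ for large $L$, and to Lévy error after a constant change of $\alpha$. In the global problem, part (i) and Theorem 4.2 give a dichotomy: $\epsilon^{-2}\alpha^{-2-o(1)}$ users suffice, with or without interaction, if and only if $h=0$.

## 5. Examples

Write $\ell=\log(1/\alpha)$. In this section constants may depend on the set.

| Queries | Volume | $\epsilon^2n^*(\alpha)$ | Same order with interaction |
|---|---|---|---|
| Coordinatewise order; any polytope | $\ell^d$ | $\alpha^{-2}\ell^{2d+1}$ | proved |
| Lorentz order, $d\ge3$ | $\alpha^{-(d-2)/2}$ | $\alpha^{-d}\ell$ | not determined |
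| Loewner order on $m\times m$ matrices, $m$ even | $\alpha^{-m^2/8}$ | $\alpha^{-2-m^2/4}\ell$ | not determined |
| Loewner order, $m\ge3$ odd | $\alpha^{-(m^2-1)/8}\ell$ | $\alpha^{-2-(m^2-1)/4}\ell^3$ | not determined |
| Smooth positively curved body, $d\ge2$ | $\alpha^{-(d-1)/2}$ | $\alpha^{-d-1}\ell$ | proved |

**Polytopes.** Faifman, Vernicos and Walsh (2023, Theorem 1.2) prove that $\int_{(1-\alpha)K}|(K-x)^\circ|\,dx\sim|\mathrm{Flags}(K)|\,\ell^d/(d!)^2$. Also $|(K-x)^\circ|\asymp1/|M(x)|$, by (7) below and John's theorem. Hence $V\asymp\ell^d$, and Theorem 4.4(i) is sharp.

**Cones.** The order interval between $0$ and $x$ has volume $\prod x_i$ for the orthant. For the Lorentz cone its volume is a multiple of $(x_d^2-|x'|^2)^{d/2}$, where $x=(x',x_d)$. Integration gives the first two rows.

For the Loewner order the volume is a multiple of $(\det x)^{(m+1)/2}$. In ordered eigenvalues $\theta_1>\dots>\theta_m$, the Jacobian $\prod_{i<j}(\theta_i-\theta_j)$ is at most $\prod\theta_i^{m-i}$. It is comparable to this product where $\theta_{i+1}\le\theta_i/2$ for all $i$. Therefore
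$$V_{\mathcal C}(\alpha)\asymp\prod_{i=1}^m\int_\alpha^1\theta^{(m+1)/2-i}\,\frac{d\theta}\theta,$$
which gives the Loewner rows.

**Halfspaces.** Let $d\ge2$ and let the density on $B$ be bounded by a large enough constant. Estimating all halfspace probabilities within $\alpha$ takes order $\epsilon^{-2}\alpha^{-d-1}\ell$ users, with or without interaction.

To see this, note that $(x',x_d)\mapsto(x',x_d-|x'|^2)$ preserves volume and sends translates of $\{x_d\ge|x'|^2\}$ to halfspaces. Theorem 4.4(ii) for a truncated paraboloid, followed by rescaling into $B$, gives the lower bound. For the upper bound, every halfspace has the form $\{y_d\ge\langle b,y'\rangle+b_0\}$ with $|b|\le\sqrt d$, in one of $2d$ signed coordinate systems. Only bounded $b_0$ matter. Split the users into $2d$ groups and apply Theorem 4.1 with a large fixed $\rho$.

## 6. Conclusions and future works

For non-interactive protocols, the cost of privately estimating a generalized distribution function is determined, up to constants, by the Hilbert geometry of the set that defines it. Three questions remain open. We have not determined the interactive complexity for a general $K$, including the Loewner order. We do not track the dependence of the constants on $d$. Finally, the estimator (3) need not be monotone, and an efficiently computable isotonic version would be useful.

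## Appendix

### Geometric lemmas

Write $\mathsf m(D)=\int_Ddx/|M(x)|$. Let $\nu$ be the measure on $\partial K$ for which
$$\int f=\int_0^\infty\int_{\partial K}f(sy)\,s^{d-1}\,d\nu(y)\,ds .$$

**Lemma A.1.** Fix $0<\rho_1<\rho_2$ and $A\ge1$. For small $a$,
$$V(a/A;\rho_1)\le C\,\mathsf m\big(\{a\le\delta\le\sqrt a\}\cap B(z,\rho_2)\big)\le CV(a;\rho_2).$$
Here the constants also depend on $\rho_1,\rho_2,A$.

*Proof.* For $y\in\partial K$, put $f_y(s)=s/|M((1-s)y)|$. We claim that for $0<s\le s'\le1/2$,
$$f_y(s)\le(s'/s)^{d-1}f_y(s'),\qquad f_y(s')\le Cf_y(s).\tag{4}$$
Let $x=(1-s)y$ and $x'=(1-s')y$. The homothety about $y$ with ratio $s/s'$ maps $K$ into $K$ and $x'$ to $x$. Hence $(s/s')M(x')\subset M(x)$, which gives the first bound.

For the second, write $x'=(1-\theta)x$, where $s'-s\le\theta\le1/2$. Convexity gives $M(x')\supset\frac12M(x)+\theta B$. The set $M(x)$ lies in a slab of width $2Rs$ orthogonal to a normal at $y$. Its projection along that normal therefore has $(d-1)$-volume at least $|M(x)|/(2Rs)$. Adding a normal segment of length $2\theta$ to $\frac12M(x)$ shows that
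$$|M(x')|\ge c(1+\theta/s)|M(x)|\ge c(s'/s)|M(x)|.$$
This proves (4). Taking $s'=1/2$ also gives $f_y\ge c$.

Let $\eta=\min\{1/2,(\rho_2-\rho_1)/(2R)\}$ and $S=\partial K\cap B(z,\rho_1+R\eta)$. The gauge of $K$ is 1-Lipschitz, so $\nu(S)\ge c$. Points of depth at least $\eta$ contribute at most $C$ to (1). Thus
$$V(a/A;\rho_1)\le C+\int_S\int_{a/A}^\eta f_y(s)\,\frac{ds}s\,d\nu(y).$$
By (4), the inner integral is at most $C\int_a^{\sqrt a}f_y(s)\,ds/s$: use the first bound on $[a/A,a]$ and the second on $[\sqrt a,\eta]$. The additive constant is absorbed because $f_y\ge c$. Finally, $(1-s)y\in B(z,\rho_2)$ whenever $y\in S$ and $s\le\eta$. ∎

If $y=x+\tau w$ with $w\in M(x)$ and $0\le\tau<1$, then
$$(1-\tau)M(x)\subset M(y)\subset(1+\tau)M(x),\qquad(1-\tau)\delta(x)\le\delta(y)\le(1+\tau)\delta(x).\tag{5}$$
Both statements follow by convexity from the identities $y=(1-\tau)x+\tau(x+w)$ and $(1+\tau)x=y+\tau(x-w)$.

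**Nets.** Fix $\lambda=\min\{1/(8\sqrt d),\rho/(8R)\}$. Let $D$ be a nonempty compact subset of the interior of $K$. Choose a maximal family $x_1,\dots,x_J\in D$ whose *cores* $x_j+\lambda M_j$ are disjoint, where $M_j=M(x_j)$.

For any $x\in D$, the set $x+\lambda M(x)$ meets some core, so (5) shows that the sets $x_j+3\lambda M_j$ cover $D$. Let $D^+$ be the union of the cores. Applying (5) once more,
$$c\,\mathsf m(D)\le J\le C\,\mathsf m(D^+).\tag{6}$$
By John's theorem, choose positive definite $A_j$ such that $E_j=A_jB$ satisfies $E_j\subset M_j\subset\sqrt d\,E_j$.

### Proof of Lemma 3.1 and Theorem 4.1

Take a net of $D=(1-\alpha/2)K\cap B(z,4\rho)$. Fix a smooth $b$ with $0\le b\le1$, equal to one on $\frac38B$ and supported in $\frac12B$. Put $b_j(x)=b(A_j^{-1}(x-x_j))$ and
$$g=1-\prod_j(1-b_j)=\sum_jg_j,\qquad g_j=b_j\prod_{i<j}(1-b_i).$$
Then $0\le g\le\mathbf 1_K$, and $g=1$ on $D$.

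If the supports of $b_i$ and $b_j$ meet, (5) gives $\frac13M_j\subset M_i\subset3M_j$. Since the cores are disjoint, this happens for at most $C$ indices $i$. Hence $w\mapsto g_j(x_j+A_jw)$ is supported in $B$, and its derivatives up to order $d+1$ are bounded by $C$. Its Fourier transform thus has $L_1$ norm at most $C$. That norm is invariant under affine changes of variable, so $\Lambda\le CJ$. By (5), $D^+\subset(1-\alpha/4)K\cap B(z,9\rho/2)$, and (6) proves the lemma.

For the theorem, note that
$$\mathbb E[1-2\Delta_i\mid X_i,\xi_i,\varphi_i]=r\cos(\langle\xi_i,X_i\rangle+\varphi_i),\qquad\mathbb E_\varphi[2\cos(p+\varphi)\cos(q+\varphi)]=\cos(p-q).$$
Fourier inversion then gives $\mathbb E\widehat F(t')=\mathbb Eg(X-t')$ for $t'\in\mathcal T_\alpha$. The estimator is an average of independent terms bounded by $2\Lambda/r$, and $\mathcal T_\alpha$ has at most $(1+4\rho/\alpha)^d$ points. By Hoeffding's inequality, all deviations on $\mathcal T_\alpha$ are at most $\alpha$ with probability at least $1-\beta$.

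Suppose $|t-t'|\le\alpha/2$. Using $B\subset K$ and $X-t'\in B(z,4\rho)$, we obtain
$$P\big(t+(1-\alpha)K\big)\le\mathbb Eg(X-t')\le P\big(t+(1+\alpha)K\big).$$
This proves (2). ∎

### The hard perturbation

**Lemma A.2.** Let $\zeta\in\mathbb R^d$, $\kappa>0$ and $\Gamma_\zeta=\{w:\langle\zeta,w\rangle+2\kappa|w|\le1\}$. Schwartz functions with Fourier support in $\zeta+\kappa B$ are dense in $L_1(\Gamma_\zeta)$.

*Proof.* Suppose that $f\in L_\infty(\Gamma_\zeta)$ annihilates all these functions. Fix a nonzero Schwartz function $\phi$ with Fourier support in $\frac\kappa2B$. Then
$$\Phi(\omega)=\int_{\Gamma_\zeta}f(w)\phi(w)e^{i\langle\omega,w\rangle}dw$$
vanishes near $\zeta$.

For $v\in\zeta+2\kappa B$ we have $\langle v,w\rangle\le1$ on $\Gamma_\zeta$. So $\tau\mapsto\Phi(\omega-\tau v)$ extends holomorphically to $\operatorname{Im}\tau>0$, continuously up to the real axis. If it vanishes on a real interval, it vanishes identically by Schwarz reflection. Thus, if $\Phi$ vanishes on an open set $O$, it vanishes on $O+\mathbb Rv$.

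Applying this to $d$ linearly independent choices of $v$ gives $\Phi\equiv0$, so $f\phi=0$. Since $\phi$ is real-analytic, $f=0$ almost everywhere. The Hahn–Banach theorem completes the proof. ∎

**Lemma A.3.** Let $a$ be small. Take a net of size $J$ of a nonempty compact set $D\subset\{a\le\delta\le\sqrt a\}\cap B(z,3\rho/2)$. There is a smooth real function $u$, supported in $B(z,2\rho)$ and with $\int u=0$, such that:

1. $\|u\|_1+a\|\nabla u\|_1\le CJ$ and $\|u\|_\infty+a\|\nabla u\|_\infty\le CJa^{-d}$;
2. $\|\mathcal Fu\|_\infty\le C$;
3. $U(t)=\int_{t+K}u$ satisfies $U(0)\ge J/4$ and $\|U\|_2^2\le C\sqrt a$.

*Proof. Step 1: frequency ellipsoids.* Let $Q_j=(K-x_j)^\circ$ and let $\omega_j$ be its centroid. Minkowski's inclusion $-(Q_j-\omega_j)\subset d(Q_j-\omega_j)$, together with $0\in Q_j$, gives
$$Q_j\subset M_j^\circ=\operatorname{conv}(Q_j\cup-Q_j)\subset Q_j-Q_j\subset(d+1)(Q_j-\omega_j).\tag{7}$$
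Put $4\kappa=1/((d+1)\sqrt d)$. Then $A_j\omega_j\in B$ and $\omega_j+4\kappa A_j^{-1}B\subset Q_j$.

From a fixed finite $\kappa$-net of $B$, choose $\zeta_j$ within $\kappa$ of $A_j\omega_j$. Let $\Omega_j=A_j^{-1}(\zeta_j+\kappa B)$. Every $\xi\in\Omega_j$ satisfies $\xi+2\kappa A_j^{-1}B\subset Q_j$. By the definition of the polar, this says
$$\langle\xi,y-x_j\rangle+2\kappa|A_j^{-1}(y-x_j)|\le1\qquad(y\in K,\ \xi\in\Omega_j).\tag{8}$$

*Step 2: bounded overlap.* Suppose $\xi\in\Omega_i\cap\Omega_j$ and $w\in E_i$. Applying (8) with index $i$ at the points $x_j$ and $x_i-w$ gives
$$\langle\xi,x_j-x_i\rangle\le1,\qquad-\langle\xi,w\rangle\le1.$$
Applying it with index $j$ at $x_i+w$ then gives $2\kappa|A_j^{-1}(x_i+w-x_j)|\le3$. So
$$x_i+E_i\subset x_j+\tfrac3{2\kappa}E_j,$$
and the same holds with $i$ and $j$ exchanged. In particular $|E_i|\asymp|E_j|$. Since the cores are disjoint, each $\xi$ lies in at most $C$ of the sets $\Omega_j$.

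These sets also avoid low frequencies. The point $x_j+x_j/|A_j^{-1}x_j|$ lies in $K$, so $|A_j^{-1}x_j|\ge(1-\delta(x_j))/\delta(x_j)$. Taking $y=0$ in (8) gives $2\kappa|A_j^{-1}x_j|\le1+R|\xi|$. Hence $|\xi|\ge c_1/\sqrt a$ on $\Omega_j$, for a constant $c_1>0$.

*Step 3: one function per region.* For each $\zeta$ in the finite net, apply Lemma A.2 and take a real part. This gives a real Schwartz function $\psi_\zeta$, with Fourier support in $\pm(\zeta+\kappa B)$, such that
$$\big\|\psi_\zeta-\mathbf 1_{\lambda B}/|\lambda B|\big\|_{L_1(\Gamma_\zeta)}\le1/2.$$
Define
$$\psi_j(x)=(\det A_j)^{-1}\psi_{\zeta_j}\big(A_j^{-1}(x-x_j)\big),\qquad u_0=\sum_j\psi_j.$$
Each $\mathcal F\psi_j$ is bounded by $C$ and supported in $\pm\Omega_j$. By Step 2, $|\mathcal Fu_0|\le C$, and $\mathcal Fu_0$ vanishes for $|\xi|<c_1/\sqrt a$.

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $B(z,7\rho/4)$ and supported in $B(z,2\rho)$. By (8), $A_j^{-1}(K-x_j)\subset\Gamma_{\zeta_j}$. Moreover $x_j+\lambda E_j\subset K$, and $\chi=1$ on this ellipsoid. Consequently
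$$\int_K\chi\psi_j\ge1/2.$$

*Step 4: conclusion.* The transform $\mathcal F(\chi u_0)=(2\pi)^{-d}\mathcal F\chi*\mathcal Fu_0$ is bounded by $C$. For $|\xi|\le c_1/(2\sqrt a)$ it is bounded by $C\sqrt a$, because $\mathcal F\chi$ decays rapidly. Hence $\bar u=\int\chi u_0/\int\chi=O(\sqrt a)$. Set $u=\chi(u_0-\bar u)$.

Then $\int u=0$, and $\mathcal Fu$ obeys the same two bounds. Also $U(0)\ge J/2-C\sqrt a\ge J/4$. Claim 1 follows from $\|A_j^{-1}\|\le\sqrt d/a$.

Finally, $|K\triangle(K+y)|\le C|y|$. Applying Plancherel's theorem and averaging over $|y|\le1/s$ gives $\int_{|\xi|\ge s}|\mathcal F\mathbf 1_K|^2\le C/s$. Splitting the following integral at $s=c_1/(2\sqrt a)$,
$$\|U\|_2^2=(2\pi)^{-d}\int|\mathcal Fu|^2|\mathcal F\mathbf 1_K|^2\le Ca+C\sqrt a .\qquad∎$$

### Random translates

Let $N=\lfloor a^{-1/8}\rfloor$, and let $t_1,\dots,t_N$ be independent and uniform on $\mathcal T$. For an amplitude $\gamma>0$, put $v_j=\gamma u(\cdot-t_j)$. These functions are supported in $\mathcal X$ and have integral zero. We use four facts.

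**Information.** For any fixed bounded $f$ on $\mathcal X$, Plancherel's theorem and claim 2 give
$$\mathbb E_{t_j}\Big(\int v_jf\Big)^2\le C\gamma^2\|f\|_\infty^2.\tag{9}$$

**Separation.** The difference $t_j-t_k$ has a bounded density. By claim 3 and Chebyshev's inequality, with probability at least $1-CN^2\sqrt a=1-o(1)$,
$$|U(t_j-t_k)|\le J/8\quad\text{for all }j\ne k.\tag{10}$$

**Testing.** Suppose (10) holds. Let $P_0$ and $P_j=P_0-\sigma_jv_j$ be probability laws, where $\sigma_j=\pm1$. For $k\neq j$, the functions $F$ of $P_j$ and $P_k$ differ at $t_j$ by at least $\gamma J/8$.

Suppose an estimator has uniform error at most $\gamma J/17$ with probability at least $2/3$ under each $P_j$. Its $N$ success events $\mathcal E_j$ are then disjoint. Let $\mathbb P_j$ be the law of the transcript under $P_j$. Data processing gives
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\ge\tfrac23\log\frac1{\mathbb P_0(\mathcal E_j)}-\log2 .$$
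Averaging and applying Jensen's inequality yields Fano's bound
$$\frac1N\sum_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\ge\tfrac23\log N-\log2\ge c\log(1/a).\tag{11}$$

**Superposition.** The last fact is the following lemma.

**Lemma A.4.** Let $\phi:\mathbb R^d\times[1/2,3/2]\to[0,C_1]$ vanish for $|y|>C_1$ and have Lipschitz constant at most $C_1a^{-d-1}$. Suppose $\int\phi(y,s)\,dy\le C_1a$ for every $s$. Then, with probability $1-o(1)$ as $a\to0$,
$$\sup_{y,s}\sum_j\phi(y-t_j,s)\le C,$$
where $C$ also depends on $C_1$.

*Proof.* Fix $(y,s)$, and let $Y_j=\phi(y-t_j,s)/C_1\in[0,1]$ and $e^\theta=a^{-1/2}$. Then $\mathbb Ee^{\theta Y_j}\le1+e^\theta\,\mathbb EY_j\le1+C\sqrt a$. Since $N\le a^{-1/2}$, we get $\mathbb P(\sum Y_j\ge k)\le Ca^{k/2}$.

A grid of mesh $a^{d+2}$ on the relevant bounded set has polynomially many points in $1/a$. Take a union bound over it with $k$ a large constant. Between grid points the sum changes by at most $C$. ∎

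### Proof of Theorem 4.2

The upper bound follows from Theorem 4.1, Lemma 3.1, Lemma A.1 and $r\asymp\epsilon$. For $\mathcal P_L$, run the protocol at resolution $\alpha/(1+L)$.

For the lower bound, apply Lemma A.3 with $D=\{a\le\delta\le\sqrt a\}\cap B(z,3\rho/2)$. Take $\gamma=c_0a/J$, where $c_0$ is a small constant chosen below. Let $\mu$ be the uniform law on $\mathcal X$. Identifying densities with measures, define
$$P_0=\big(1-N\gamma\|u\|_1\big)\mu+\sum_k|v_k|,\qquad P_j=P_0-v_j.$$
These are probability laws, since $N\gamma\|u\|_1\le Ca^{7/8}$.

*The laws are Lipschitz.* Put
$$\phi(y,s)=\frac aJ\,\frac{\partial}{\partial s}\int_{y+sK}|u|=\frac aJ\,s^{d-1}\int_{\partial K}|u(y+sw)|\,d\nu(w).$$
We have $|u(y+sw)|\le R\int_s^\infty|\nabla u(y+s'w)|\,ds'$, so $\phi\le aR\|\nabla u\|_1/J\le C$. Also $\int\phi\,dy\le Ca\|u\|_1/J\le Ca$. Claim 1 supplies the Lipschitz bound in Lemma A.4. That lemma shows that, with probability $1-o(1)$,
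$$\frac\partial{\partial s}\sum_k\int_{t+sK}|v_k|=c_0\sum_k\phi(t-t_k,s)\le Cc_0\quad\text{for all }t,s.$$
Choose $c_0$ so that the right side is at most $1/2$. Since $P_j\le\mu+2\sum_k|v_k|$, every $P_j$ then lies in $\mathcal P_{L_0}$, where $L_0=1+d|K|(3/2)^d/|\mathcal X|$.

*The laws are hard to distinguish.* Fix a non-interactive protocol and a point $x_0\in\mathcal X$, and condition on the public seed. Write
$$q_i(Z_i,x)=q_i(Z_i,x_0)\big(1+f_{i,Z_i}(x)\big).$$
Then $|f_{i,Z_i}|\le2\epsilon$ and $1+f_{i,Z_i}\ge e^{-\epsilon}$. Bound the divergence of each report by its $\chi^2$-divergence and use $\int v_j=0$. This gives
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le e^\epsilon\sum_{i=1}^n\mathbb E\Big(\int v_jf_{i,Z_i}\Big)^2,$$
where the expectation is over the seed and $Z_i\sim q_i(\cdot,x_0)$. That law does not depend on the translates. By (9), the right side has mean at most $Cn\epsilon^2\gamma^2$ over $t_j$.

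By Markov's inequality, some choice of translates makes the average divergence at most $Cn\epsilon^2\gamma^2$, satisfies (10), and keeps all $P_j$ in $\mathcal P_{L_0}$. By (11), uniform error $c_0a/17$ over $\mathcal P_{L_0}$ therefore requires
$$n\ge c\,\frac{J^2\log(1/a)}{\epsilon^2a^2}.$$

Finally, take $a=17(1+L_0)\alpha/c_0$. On $\mathcal P_{L_0}$, either criterion at level $\alpha$ implies uniform error at most $c_0a/17$. By (6) and Lemma A.1, $J\ge cV(\alpha;\rho)$. ∎

### Proof of Corollary 4.3

Part (i) is immediate, since both windows contain $K$.

For (ii), take a linear functional $l$ that is positive on $\mathcal C\setminus\{0\}$, and a large constant $H$. Set
$$K=(\mathcal C\cap\{l\le H\})-e,\qquad z=-e,\qquad\rho=1,\qquad Y=-X-e.$$
For $|s|\le1/2$ and $t\in B$, we have $F(t+se)=\mathbb P(Y\in-t+(1+s)K)$. So the two estimation problems coincide.

For $x\in\mathcal C$ with $|x|\le5$, we have $M(x-e)=\{y:-x\preceq y\preceq x\}$. Hence $V(\alpha;1)=2^{-d}V_{\mathcal C}(\alpha)$. The measure $dx/|M(x-e)|$ is invariant under dilations in this range. Therefore
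$$V(\alpha;5)=V(\alpha/10;1/2)\le CV(\alpha;1)$$
by Lemma A.1, and Theorem 4.2 applies. ∎

### Proof of Theorem 4.4

Suppose $a$, $D$ and $\gamma$ are chosen so that the event
$$\mathcal G=\Big\{\sup_x\sum_k|v_k(x)|\le\frac1{4|\mathcal X|}\Big\}$$
has probability $1-o(1)$. We first show that uniform error $\gamma J/17$ over $\mathcal D$ requires
$$n\epsilon^2\gamma^2\ge c\log(1/a).\tag{12}$$

Draw independent uniform signs $\sigma_k$, and set
$$P_0=\mu+\sum_k\sigma_kv_k,\qquad P_j=P_0-\sigma_jv_j.$$
The key point is that $P_j$ does not depend on $(t_j,\sigma_j)$.

Let $\mathcal G_j\supset\mathcal G$ be the analogous event with the term $k=j$ omitted. Since $\mathcal G$ is nonempty, $\|v_j\|_\infty\le1/(4|\mathcal X|)$. So on $\mathcal G_j$, both $P_j$ and $P_0$ lie in $\mathcal D$. Put
$$f_i(x)=\frac{q_i(Z,x)}{\int q_i(Z,\cdot)\,dP_j}-1,$$
so that $|f_i|\le2\epsilon$. The product form of the transcript density gives
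$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)=-\mathbb E_{\mathbb P_j}\sum_{i=1}^n\log\Big(1+\sigma_j\int v_jf_i\Big).$$
Each integral $w=\int v_jf_i$ satisfies $|w|\le1/2$. Averaging over $\sigma_j$ turns its term into $-\frac12\log(1-w^2)\le w^2$. Neither $\mathbb P_j$ nor $f_i$ depends on $t_j$, so (9) yields
$$\mathbb E\big[\mathbf 1_{\mathcal G_j}\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\big]\le Cn\epsilon^2\gamma^2.$$
By Markov's inequality, some realization lies in $\mathcal G$, satisfies (10), and has average divergence at most $Cn\epsilon^2\gamma^2$. Now (11) proves (12).

*Part (i).* Take $a=\alpha^{1/(d+1)}$, the set $D$ from the proof of Theorem 4.2, and $\gamma=17\alpha/J$. By claim 1,
$$\sum_k\|v_k\|_\infty\le CN\alpha a^{-d}\le Ca^{7/8},$$
so $\mathcal G$ holds surely for small $\alpha$. By (6) and Lemma A.1, $J\ge cV(a;\rho)$. The bound follows from (12).

*Part (ii).* Near each boundary point in the window, $K$ lies between two paraboloids. Hence, for $x\in K\cap B(z,5\rho)$ of small depth,
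$$|M(x)|\asymp\delta(x)^{(d+1)/2},\qquad M(x)\subset C\sqrt{\delta(x)}\,B.$$
So $V(\alpha;5\rho)\asymp\alpha^{-(d-1)/2}$, and Theorem 4.2 gives the upper bound.

For the lower bound, take $D=\{a\le\delta\le2a\}\cap B(z,3\rho/2)$. By (6), $J\asymp a^{-(d-1)/2}$. The Schwartz decay of the functions in Lemma A.3 gives
$$|\psi_j(x)|\le Ca^{-(d+1)/2}\big(1+|x-x_j|/\sqrt a\big)^{-d-1}.$$
For $k\ge1$, a ball of radius $k\sqrt a$ contains at most $Ck^{d-1}$ centers. Indeed, their disjoint cores each have volume of order $a^{(d+1)/2}$, and they lie in a piece of the boundary layer of volume at most $Ca(k\sqrt a)^{d-1}$. Summing over dyadic values of $k$,
$$\|u\|_\infty\le Ca^{-(d+1)/2}\le CJ/a.$$

Lemma A.4 therefore applies to $\phi(y,s)=a|u(y)|/J$. With $\gamma=c_0a/J$ and $c_0$ a small constant, $\mathcal G$ has probability $1-o(1)$. Taking $a=17\alpha/c_0$ in (12) gives
$$n\ge c\,\epsilon^{-2}\alpha^{-d-1}\log(1/\alpha).\qquad∎$$
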